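# Three Resolution Laws for Score Queries at Branching Junctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Ni showed that finitely many score queries near noise level $\sigma$ recover the curvature and density slope of every $C^{2,\alpha}$ branch of a junction with error $O(\sigma^\alpha)$. Their lower bound counts observations and leaves open whether this error can be reduced. We determine the optimal order of the error for every configuration of rays. An algorithm may make a fixed, sufficiently large number of exact adaptive queries, at any locations and any noise levels at least $\sigma$. For a branch with direction $v$, the answer depends only on the position of $-v$. It is $\sigma^\alpha$ if $-v$ is another branch direction, $\sigma^\alpha(\log\frac1\sigma)^{-\alpha/2}$ if $-v$ lies elsewhere in the convex cone of the directions, and $\sigma^{2\alpha}$ if $-v$ lies outside that cone. Each law holds separately for the slope and for every curvature coordinate, and nonadaptive queries attain it. The lower bounds come from junctions that give exactly the same answers but have different jets. When all rays lie in an open half-space, the error $\sigma^{2\alpha}$ needs no more observations than the original scheme.

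## 1 Introduction

A score field is a blurred measurement of geometry. Near a junction, its leading term gives the directions and weights of the branches [2], and its first correction contains their curvatures and density slopes [1, 3]. Zhao and Ni [1] inverted this correction. For $s$ branches in $\mathbb R^D$, they recover these *branch jets* from $sD$ matched scalar observations with error $O(\sigma^\alpha)$. They also show that fixed continuous schemes need $sD$ observations.

The error $\sigma^\alpha$ is the variation of a jet over one noise length, so one might expect it to be optimal. Counting parameters cannot decide this, and neither can a pair of junctions with nearly equal scores. The complete field at one noise level determines the measure up to a factor, and an exact query detects arbitrarily small differences. An algorithm can also cluster its queries to extract derivatives, move them far from the center, or choose them adaptively. The last possibility is raised in the conclusion of [1].

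We find that the optimal error for branch $j$ is $h_j^\alpha$, where the resolution $h_j$ is selected by the backward direction $-v_j$.

| Branch type | Position of $-v_j$ | Resolution $h_j(\sigma)$ |
|---|---|---|
| Opposed | equal to some $v_l$ | $\sigma$ |
| Enclosed | elsewhere in $\operatorname{cone}(v_1,\dots,v_s)$ | $\sigma/\sqrt{\log(1/\sigma)}$ |
| Exposed | outside $\operatorname{cone}(v_1,\dots,v_s)$ | $\sigma^2$ |

Thus the rate in [1] cannot be improved at a crossing. It improves by exactly a logarithmic factor at a regular Y, and it is squared at a corner.

**Contributions.**

1. Lower bounds for all three types hold against adaptive algorithms with exact answers and unrestricted query locations. For density slopes, they also hold against randomized algorithms.
2. A nonadaptive reconstruction attains each bound. It tolerates the refined center error of [1] and polynomially small score errors.
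3. If the rays lie in an open half-space, matching physical locations across two scales gives error $O(\sigma^{2\alpha})$ from $sD$ scalar observations.

## 2 Model and Recovery Target

Fix $D\ge2$, $0<\alpha\le1$, distinct unit vectors $v_1,\dots,v_s$, and positive weights $w_1,\dots,w_s$. Fix also $L,r_0,\Delta>0$ with $Lr_0\le1/4$ and $\Delta\le r_0/2$. All these data are supplied to the algorithm. We use a bounded class within the model of [1].

**Assumption 2.1 (Junction class).** The class $\mathcal C$ consists of the measures
$$\mu=\sum_{l=1}^s(\gamma_l)_\#(\rho_l(r)\,dr)+\mu_{\rm far}$$
with the following properties.

- Each $\gamma_l$ has unit speed and length in $[r_0,2r_0]$, with $\gamma_l(0)=x_0$, $\gamma_l'(0)=v_l$ and $\rho_l(0)=w_l$.
- The functions $\gamma_l''$ and $\rho_l'/w_l$ are bounded by $L$ and have $\alpha$-Hölder constant at most $L$.
- The nonnegative measure $\mu_{\rm far}$ has mass at most $L$ and is supported at distance at least $\Delta$ from $x_0$.

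The center is $x_0=0$ unless stated otherwise. The curvature $k_l=\gamma_l''(0)\perp v_l$ and the slope $a_l=\rho_l'(0)/w_l$ combine into one vector,
$$q_l=k_l-a_lv_l .$$

A query is a pair $(x,\tau)$ with $x\in\mathbb R^D$ and $\tau\ge\sigma$. Its answer is the whole score vector
$$s_\tau(x)=\frac1{\tau^2}\left(\frac{\int y\,e^{-|y-x|^2/2\tau^2}d\mu(y)}{\int e^{-|y-x|^2/2\tau^2}d\mu(y)}-x\right).\tag{1}$$
For a unit vector $n$, define
$$\mathcal E_{j,n}(\sigma,M)=\inf_{\mathcal A}\ \sup_{\mu\in\mathcal C}\ |\mathcal A(\mu)-\langle n,q_j\rangle| ,$$
where $\mathcal A$ ranges over deterministic algorithms making at most $M$ adaptive queries. The choice $n=-v_j$ gives the slope, and $n\perp v_j$ gives a curvature coordinate.

Constants $c,C>0$ may depend on the fixed data and on $M$. They never depend on $\sigma$, on $\mu$, or on the queries an algorithm chooses. All statements concern sufficiently small $\sigma$.

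We use the following result as a first stage.

**Proposition 2.2 (Matched recovery; [1, Corollary 3.2, Theorems 4.2 and 6.1]).** At most $2sD$ nonadaptive queries at levels $\sigma$ and $2\sigma$ recover every $q_l$ with error $O(\sigma^\alpha)$, uniformly over $\mathcal C$. This remains true if $|x_0|=O(\sigma^{2+\alpha})$ and the answers have errors $O(\sigma^\alpha)$.

## 3 Why Resolution Depends on the Backward Ray

A query at $-Re$, with $|e|=1$, weights the measure by a constant multiple of
$$T(y)=\exp\left(-\frac{\langle e,y\rangle}{h}-\frac{|y|^2}{2\sigma^2}\right),\qquad h=\frac{\sigma^2}{R}.\tag{2}$$
If $\langle e,v_j\rangle>0$, this weight decays along branch $j$ over length $h$. Moving the query backward therefore sharpens the view of the branch. It also amplifies mass behind the center, by a factor as large as $e^{cR^2/\sigma^2}$.

This competition suggests three values of $R$. An opposite branch can continue branch $j$ smoothly and cannot then be filtered out, which gives $R\asymp\sigma$. A transverse branch can be suppressed by a fixed power of $\sigma$, which gives $R\asymp\sigma\sqrt{\log(1/\sigma)}$. If no branch lies behind the center, $R$ can be a constant. The main theorem says that no other use of the queries does better.

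**Theorem 3.1 (Three resolution laws).** There is $M_0=M_0(s,D,\alpha)$ such that, for every fixed $M\ge M_0$, every branch $j$ and every unit vector $n$,
$$c\,h_j(\sigma)^\alpha\le\mathcal E_{j,n}(\sigma,M)\le C\,h_j(\sigma)^\alpha ,$$
with $h_j$ as in the table above. The lower bound holds for every fixed $M\ge1$.

The upper bound is Theorem 4.1, and the lower bound is Theorem 5.2.

## 4 Recovering Branch Jets Below the Noise Scale

A small cluster of queries at $-Re$ reveals the moments of the weighted measure $T\mu$. Moments allow a further multiplication by any polynomial of bounded degree. We choose one that nearly vanishes on all branches except $j$.

**Theorem 4.1 (Filtered reconstruction).** For each $j$, at most $M_0(s,D,\alpha)$ nonadaptive queries at levels $\sigma$ and $2\sigma$ give an estimate with
$$|\hat q_j-q_j|\le C\,h_j(\sigma)^\alpha$$
throughout $\mathcal C$. The bound persists if $|x_0|=O(\sigma^{2+\alpha})$ and each answer has error at most $\sigma^{A_0}$, for a constant $A_0=A_0(s,\alpha)$.

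The permitted center error is the accuracy of the refinement in [1, Section 5]. Proposition 2.2 covers opposed branches. The other two types use the following procedure, which Appendix A specifies and analyzes.

**Algorithm 1 (Filtered reconstruction of one branch).**

1. Obtain pilot curvatures from Proposition 2.2.
2. Query a small grid at $-Re$ and convert finite differences into moments.
3. Reweight by a nonnegative polynomial that suppresses the other branches.
4. Read the curvature from a quadratic regression of the normal coordinates on the tangential coordinate.
5. Read the slope from the tangential mean.

When every branch is exposed, no filter is needed. Put $S_\tau(\xi)=\xi/\tau^2-s_\tau(-\xi)$.

**Proposition 4.2 (Matched physical locations).** Suppose that $v_1,\dots,v_s$ lie in an open half-space bounded by a hyperplane through $0$. Then $sD$ fixed point–coordinate evaluations of
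$$\frac{S_{2\sigma}(\xi)-S_\sigma(\xi)}{3\sigma^2}\tag{3}$$
determine all jets with error $O(\sigma^{2\alpha})$, through one fixed affine map.

The scheme of [1] keeps the normalized location $x/\tau$ fixed between two scales. Keeping $x$ fixed instead squares the error bound at the same cost. The proof, in Appendix B, expands a Laplace transform and separates the branches by its poles.

## 5 Hiding Branch Jets from Adaptive Queries

We must change a jet without changing any answer. The idea is to build a junction with enough freedom away from the center to cancel the change, whichever queries are made.

By (1), answers depend on integrals of Gaussians times affine functions. Linear combinations of these integrands, and their directional derivatives, have the form
$$F(y)=\sum_{i=1}^Mp_i(y)\,e^{-|y-x_i|^2/2\tau_i^2},\qquad \deg p_i\le2,\quad\tau_i\ge\sigma.\tag{4}$$
We construct a bounded number of cells that control every such function near the center.

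Fix $j$, and put $h=h_j(\sigma)$ and $R=\sigma^2/h$. Choose orthonormal coordinates on each $v_l^\perp$, using the same coordinates for opposite rays. Let $U_l=[-1,1]^{D-1}\subset v_l^\perp$. Its *corner cubes* are the sets $\prod\pm[\frac12,1]$. For $0<\delta\le1$ and $\ell=c_0h$, define the core and the inner box by
$$X_0=[0,\ell]v_j+\delta\ell^{2+\alpha}U_j,\qquad X_{\rm in}=[\ell,2\ell]v_j+\delta\ell^{2+\alpha}U_j .$$

The outer boxes depend on the type of the branch.

- If $j$ is not exposed, choose $I\ni j$ with $\sum_{l\in I}\beta_lv_l=0$ and all $\beta_l>0$. For an opposed branch, take the opposite pair. The outer boxes are $[R,2R]v_l+\delta R^{2+\alpha}U$, where $l\in I$ and $U$ is a corner cube of $U_l$.
- If $j$ is exposed, the outer boxes are the $2^D$ cubes $\prod\pm[1+2r_0,\,2+2r_0]$.

Divide the inner box and each outer box into a regular grid of $N^D$ closed cells. List all these cells as $X_1,\dots,X_m$.

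**Theorem 5.1 (Cell inequality).** There are $N=N(M,D)$ and $c_0\in(0,\frac12)$, both independent of $\sigma$ and $\delta$, with the following property. For each fixed $\delta$, every $F$ of the form (4) satisfies
$$\sup_{X_0}|F|\le C\max_{1\le i\le m}\ \min_{X_i}|F| .$$

One small value in each cell therefore forces $F$ to be small on the whole core. No bound on the Gaussian centers or coefficients is assumed.

The outer cells first give a crude bound, with loss $e^{CR^2/\sigma^2}$, on a tube of length comparable to $R$ through the center. That bound makes negligible the part of $F$ that varies on scales much shorter than $\sigma^2/R=h$. The inner box controls the remaining part. Appendices C and D give the proof.

**Theorem 5.2 (Exact indistinguishability).** Fix $j$ and $M$.

(a) For each small $\sigma$ there is $\mu_0\in\mathcal C$ with the following property. For every list of $M$ queries and every unit vector $n$, some $\mu_1\in\mathcal C$ gives exactly the same answers as $\mu_0$ and satisfies
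$$q_j(\mu_1)-q_j(\mu_0)=c\,h_j(\sigma)^\alpha\,n .$$
Consequently, $\mathcal E_{j,n}(\sigma,M)\ge\frac c2\,h_j(\sigma)^\alpha$.

(b) Every measurable randomized algorithm making at most $M$ adaptive queries satisfies
$$\sup_{\mu\in\mathcal C}\mathbb E|\hat a_j-a_j|\ge c\,h_j(\sigma)^\alpha .$$

The boxes along the rays are just thin enough for a $C^{2,\alpha}$ branch to visit all their cells. The junction $\mu_0$ puts mass in every cell. By duality, Theorem 5.1 then says that motions inside the cells can cancel a motion inside the core. Appendix E gives the construction.

## 6 Examples

**Crossings.** When smooth curves cross transversally, every half-branch is opposed. The error of [1] is then optimal in order among all algorithms with a bounded number of queries.

**Planar Y-junctions.** If the three angles between consecutive rays are less than $\pi$, every branch is enclosed. For $\alpha=1$, the optimal error is of order $\sigma/\sqrt{\log(1/\sigma)}$.

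**Endpoints and corners.** Linearly independent directions lie in an open half-space. Proposition 4.2 therefore applies to almost every configuration with $s\le D$.

**Mixed junctions.** At a T-junction, the two halves of the bar have error $\sigma^\alpha$ and the stem has error $\sigma^{2\alpha}$. All three laws occur together for the directions $\pm e_1$, $e_2$, $-(e_1+e_2)/\sqrt2$ and $e_3$ in $\mathbb R^3$.

## 7 Related Work

The expansions in [1, 3] concern locations within $O(\sigma)$ of the singular set, and the query lower bounds in [1, 2] count parameters for fixed schemes. Sarkar and Baichoo [4] prove a sampling lower bound for the tangent of a curved arm under fixed blur. Zhao, Chen, Shi and Ni [5] use moment-matched graphs to find the mean-square score accuracy needed for topology. Those obstructions rely on sampling or score error, whereas ours holds for exact answers. We know of no earlier lower bound on jet accuracy in this model.

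Several of our tools have established precedents. Tails of a Gaussian convolution are used to locate supports in [6], and the expansion behind (3) is Laplace's method at an endpoint. The auxiliary inequalities of Appendix C are qualitative relatives of the Turán–Nazarov and Bernstein inequalities [7, 8, 9]. Cancellation between Gaussians of different widths is also studied in [10]. The finite-generation argument is the Bautin ideal method [11], and the grid lemma follows Vitushkin's counting argument as used by Friedland and Yomdin [12]. The reductions for adaptive and randomized algorithms are standard in information-based complexity [13]. Our contribution is the classification, together with the cell inequality and the filtered reconstruction that establish it.

## 8 Limitations and Conclusion

**Limitations.** The number of queries is fixed as $\sigma\to0$. We do not track the dependence on $M$ or optimize $M_0$. Directions are supplied exactly, and the constants are not uniform as a configuration changes type. The randomized lower bound is proved for the slope, and hence for the full jet, but not for curvature alone. The faster rates require accurate scores away from the center, often where the smoothed density is very small. We therefore claim no improvement for kernel density estimates or trained networks.

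**Conclusion.** The noise level alone does not set the resolution of a finite set of score queries. The resolution of a branch is $\sigma^2/R$, where $R$ measures how far backward a query can usefully be placed. The convex geometry of the tangent rays permits exactly three orders of $R$, and adaptivity changes none of them.

## Appendix A. Proof of the Filtered Reconstruction Bound

Assume that branch $j$ is not opposed and that $|x_0|=O(\sigma^{2+\alpha})$. Let $\tilde k_l=k_l+O(\sigma^\alpha)$ be the pilot curvatures.

### A.1 Weight and filter

Put $R_0=\min\{1/(32L),\Delta/8\}$. We choose a unit vector $e$, a distance $R$ and an index set $Z$.

- If $j$ is enclosed, take $e=v_j$, $R=\sigma\sqrt{\log(1/\sigma)}$ and $Z=\emptyset$.
- If $j$ is exposed, Farkas' lemma gives $e$ with $\langle e,v_l\rangle\ge0$ for all $l$ and $\langle e,v_j\rangle>0$. Take $R=R_0$ and $Z=\{l:\langle e,v_l\rangle=0\}$.

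Define $T$ and $h\asymp h_j$ by (2). In both cases $R\le R_0$, $h/\sigma\to0$ and $|x_0|/h=O(\sigma^\alpha)$.

Since $|\gamma_l(r)-x_0-rv_l|\le Lr^2/2\le r/4$, we have $|\gamma_l(r)|^2\ge\frac9{32}r^2-|x_0|^2$. Together with $LR\le1/32$, this gives
$$T(\gamma_l(r))\le C\exp\left(-\frac{\langle e,v_l\rangle r}{h}-\frac{r^2}{8\sigma^2}\right).\tag{5}$$
On the support of $\mu_{\rm far}$ we have $|y|\ge\Delta/2\ge4R$, so $T(y)\le e^{-|y|^2/4\sigma^2}$. The far mass thus contributes less than any power of $\sigma$ to every integral below.

Set $n_j=v_j$. For $l\ne j$, choose $n_l\perp v_l$ with $\langle n_l,v_j\rangle=1$, which is possible because $v_l\ne\pm v_j$. Fix even integers $m_1,m_2$ with $\alpha m_1\ge8$ and $\alpha m_2\ge sm_1+9$. Define the nonnegative polynomial
$$P(y)=\prod_{l=1}^s\left\langle n_l,\frac yh\right\rangle^{m_1}\prod_{l\in Z}P_l(y)^{m_2},\qquad P_l(y)=\frac{\langle e,y\rangle-\frac12\langle e,\tilde k_l\rangle|y|^2}{h}.$$

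**Lemma A.1 (Leakage).** Each branch $l\ne j$ contributes $O(h^3)$ to $\int(1+|y|/h)^4PT\,d\mu$.

*Proof.* On branch $l$ we have $|\langle n_l,y\rangle|\le C(r^2+|x_0|)$. There are three cases.

Suppose that $j$ is enclosed, and write $r=\sigma t$. Up to powers of $\log(1/\sigma)$ and of $1+t$, the factor $\langle n_l,y/h\rangle$ is $O(\sigma)$ and the other polynomial factors are $O(1)$. By (5), $T\le Ce^{4R^2/\sigma^2-t^2/16}=C\sigma^{-4}e^{-t^2/16}$. The contribution is $O(\sigma^{m_1-3}\log^C(1/\sigma))=O(h^3)$.

Suppose that $j$ is exposed and $l\notin Z$, and write $r=ht$. Up to powers of $1+t$, the factor $\langle n_l,y/h\rangle$ is $O(\sigma^\alpha)$ and the others are $O(1)$. Since $T\le Ce^{-ct}$, the contribution is $O(h\sigma^{\alpha m_1})=O(h^3)$.

Finally, let $l\in Z$ and write $r=\sigma t$. On this branch,
$$\langle e,y\rangle=\tfrac12r^2\langle e,k_l\rangle+O(r^{2+\alpha}+|x_0|),\qquad |y|^2=r^2+O(r^3+|x_0|).$$
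Up to powers of $1+t$, it follows that $P_l=O(\sigma^\alpha)$, every other $P_{l'}$ is $O(1)$, and $|y|/h=O(\sigma^{-1})$. Since $T\le Ce^{-t^2/8}$, the contribution is $O(\sigma^{\alpha m_2-sm_1-3})=O(\sigma^6)=O(h^3)$. ∎

### A.2 Curvature

Write $z=y/h=uv_j+z^\perp$ with $z^\perp\perp v_j$, and put $\varepsilon=h^{1+\alpha}$. Along branch $j$,
$$\langle v_j,\gamma_j'\rangle=1-\tfrac12|\gamma_j'-v_j|^2\ge1-\tfrac12L^2r^2\ge\tfrac78 .$$
The branch is therefore a graph over a $u$-interval that starts at $u_0=\langle v_j,x_0\rangle/h=O(\sigma^\alpha)$ and has length at least $c/h$. Moreover, $h(u-u_0)=r+O(r^3)$. The graph satisfies
$$z^\perp=g(u)+O\big(\varepsilon(1+|u|)^3\big),\qquad g(u)=\frac{x_0^\perp}h+\frac h2(u-u_0)^2k_j.\tag{6}$$
The branch measure has $u$-density
$$w_jh\left[1+ha_j(u-u_0)+O\big(\varepsilon(1+|u|)^2\big)\right].\tag{7}$$

Let $H(z)=P(hz)T(hz)$. It is a polynomial with bounded coefficients times $\exp(-\langle e,z\rangle-h^2|z|^2/2\sigma^2)$. Along the branch, $H\le Ce^{-cu}$ by (5). As $\sigma\to0$, its values there converge to a fixed positive multiple of
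$$u^{sm_1+|Z|m_2}\,e^{-\langle e,v_j\rangle u},\tag{8}$$
locally uniformly in $u$ and uniformly over the class. Hence $\int PT\,d\mu\asymp h$.

Let $\nu$ be the probability measure proportional to $PT\mu$. By Lemma A.1, the moments of $u$ under $\nu$, through order four, converge uniformly to those of the gamma law proportional to (8). The Gram matrix of $1,u,u^2$ under $\nu$ thus has a bounded inverse. Equation (6) and Lemma A.1 also give
$$\mathbb E_\nu\big[(1+u^2)\,|z^\perp-g(u)|\big]=O(\varepsilon).$$

Let $\hat g$ be the least-squares quadratic for $z^\perp$ as a function of $u$ under $\nu$. The normal equations show that $\hat g-g$ has coefficients $O(\varepsilon)$. Therefore
$$\hat k_j:=\hat g''/h=k_j+O(h^\alpha).$$

### A.3 Density slope

Put $u_*=h^{-1/4}$ and $\hat H(u)=H(uv_j+\hat g(u))$. For $0\le u\le u_*$, the true and fitted graphs lie in the tube $|z^\perp|\le1$, where $|H|+|\nabla H|\le Ce^{-cu}$. The values of $H$ on the two graphs therefore differ by $O(\varepsilon e^{-cu})$.

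The interval between $0$ and $u_0$ contributes $O(|u_0|^{m_1})=O(h^2)$, because $H$ contains the factor $u^{m_1}$. The range $u>u_*$ contributes $O(e^{-cu_*})$. With (7) and Lemma A.1, we obtain for $i=0,1$
$$\frac1{w_jh}\int u^iPT\,d\mu=\int_0^{u_*}u^i\,[1+ha_j(u-u_0)]\,\hat H(u)\,du+O(\varepsilon).$$

Let $\bar u$ and $V_0$ be the mean and variance of the known probability density proportional to $\hat H$ on $[0,u_*]$. Convergence to (8) gives $V_0\ge c$. Dividing the two identities yields
$$\mathbb E_\nu u=\bar u+ha_jV_0+O(\varepsilon).$$
Hence $\hat a_j:=(\mathbb E_\nu u-\bar u)/(hV_0)=a_j+O(h^\alpha)$.

### A.4 Moments from queries

Both estimates remain valid if the $\nu$-moments of $z$ through order four are known to within $O(\varepsilon)$. It remains to obtain them.

Let $\pi$ be the probability measure proportional to $T\mu$, and put $\kappa(\zeta)=\log\mathbb E_\pi e^{\langle\zeta,y\rangle}$. We have $ch\le\int T\,d\mu\le C\sigma^{-4}$. The branches are bounded and the far mass is negligible, so $\mathbb E_\pi e^{2|y|}\le C$. Each derivative of $\kappa$ is therefore uniformly bounded on $|\zeta|\le1$. By (1),
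$$\nabla\kappa(\zeta)=x+\sigma^2s_\sigma(x)\qquad\text{at }x=-Re+\sigma^2\zeta .$$

Put $d_*=sm_1+2sm_2+4$ and $\eta=\sigma^{2d_*+10}$. Query the grid $\zeta\in\eta\{0,\dots,d_*\}^D$, which does not depend on the pilot answers. Forward differences give all cumulants of $\pi$ through order $d_*$ with error $O(\eta)$, even if the answers have errors $\eta^{d_*}$. Moments are polynomials in cumulants, so they have the same accuracy.

Each required $\nu$-moment is a bounded ratio of $\pi$-expectations of polynomials. These polynomials have degree at most $d_*$ and coefficients $O(h^{-d_*})$. The denominator is $\mathbb E_\pi P\ge ch\sigma^4$. The error in the ratio is thus
$$O(\eta\,h^{-d_*-1}\sigma^{-4})=O(\sigma^4)=O(\varepsilon).$$
This proves Theorem 4.1 with $M_0=2sD+(d_*+1)^D$ and $A_0=d_*(2d_*+10)$. ∎

## Appendix B. Matched Physical Locations

The set $\Xi=\{\xi:|\xi|<R_0,\ \langle\xi,v_l\rangle>0\text{ for all }l\}$ is nonempty, open and convex. For $\xi\in\Xi$, define
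$$\mathcal L_\sigma(\xi)=\sigma^{-2}\int\exp\left(-\frac{\langle\xi,y\rangle}{\sigma^2}-\frac{|y|^2}{2\sigma^2}\right)d\mu(y).$$
Then $S_\sigma=\nabla\log\mathcal L_\sigma$. On branch $l$, with $r=\sigma^2u$, the exponent equals
$$-u\langle\xi,v_l\rangle-\tfrac12\sigma^2u^2\big(1+\langle\xi,k_l\rangle\big)+O\big(\sigma^{2+2\alpha}(1+u)^3\big).$$
The density is $w_l(1+\sigma^2a_lu)+O(\sigma^{2+2\alpha}u^{1+\alpha})$.

The estimates of Section A.1, with $Re=\xi$, make the far mass and the range $u>\sigma^{-1/2}$ negligible. Expanding on the remaining range and integrating gives $\mathcal L_\sigma=W_0+\sigma^2W_1+O(\sigma^{2+2\alpha})$, where
$$W_0=\sum_l\frac{w_l}{\langle\xi,v_l\rangle},\qquad W_1=-\sum_lw_l\frac{1+\langle\xi,q_l\rangle}{\langle\xi,v_l\rangle^3}.$$
Differentiation in $\xi$ inserts the factor $-uv_l-\frac12\sigma^2u^2k_l+O(\sigma^{2+2\alpha}u^{2+\alpha})$, so the gradient has the corresponding expansion. Hence (3) equals $\nabla(W_1/W_0)+O(\sigma^{2\alpha})$, uniformly over $\mathcal C$ at each fixed $\xi$.

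The limiting field is affine in $(q_1,\dots,q_s)$. If its linear part vanishes on $\Xi$, then
$$\sum_lw_l\frac{\langle\xi,q_l\rangle}{\langle\xi,v_l\rangle^3}=\lambda W_0$$
as rational functions, for some constant $\lambda$. The two sides are homogeneous of degrees $-2$ and $-1$, so both vanish. The forms $\langle\xi,v_l\rangle$ are pairwise nonproportional. If $q_l\ne0$, the $l$th term has a pole along $v_l^\perp$ that no other term can cancel. Thus every $q_l=0$, and the linear part is injective.

As in [1, Appendix C], point–coordinate evaluations then span the dual of its $sD$-dimensional range. Choose $sD$ evaluations forming a basis and invert the resulting fixed system. This proves Proposition 4.2. ∎

## Appendix C. Inequalities for Gaussian Sums

For $B\ge1$, let $\mathcal S(B)$ consist of the real functions
$$f(t)=\sum_ip_i(t)\,e^{\xi_it-b_it^2},\qquad\deg p_i\le2,\quad\xi_i\in\mathbb R,\quad0\le b_i\le B,$$
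with at most $M$ terms. We call the $\xi_i$ the *rates*. In the next two lemmas, $d$, $K$ and $C$ depend only on $M$.

**Lemma C.1 (Bounded rates).** There is an integer $d$ with the following property. Put
$$[f]_\Omega(t)=\max_{0\le k\le d}\Omega^{-k}|f^{(k)}(t)| .$$
If $f\in\mathcal S(B)$, $\Omega\ge B$, $\Omega\ge\max_i|\xi_i|$ and $t,t'\in[-1,1]$, then:

(a) $|f^{(k)}(t)|\le C_k\Omega^k[f]_\Omega(t)$ for every $k$, where $C_k$ depends only on $k$ and $M$.

(b) $[f]_\Omega(t')\le e^{C\Omega|t-t'|}[f]_\Omega(t)$.

(c) $[f]_\Omega(t)\le C\big(1+(\Omega|J|)^{-1}\big)^d\sup_J|f|$ for every interval $J\subset[-1,1]$ containing $t$.

*Proof.* Let $\mathbf m_k$ list the $k$th derivatives at $0$ of the $3M$ functions $t^re^{\xi_it-b_it^2}$, $r=0,1,2$. These vectors generate a submodule of $\mathbb R[\xi,b]^{3M}$. By Hilbert's basis theorem, it is generated by $\mathbf m_0,\dots,\mathbf m_d$ for some $d$. Thus each $f^{(k)}(0)$ is a combination of $f(0),\dots,f^{(d)}(0)$ whose coefficients are fixed polynomials in $(\xi,b)$.

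Apply this to $u\mapsto f(t+u/\Omega)$. Its parameters $(\xi_i-2b_it)/\Omega$ and $b_i/\Omega^2$ are bounded by $3$, which proves (a). Gronwall's inequality and (a) with $k=d+1$ give (b).

For (c), put $\kappa=\min\{c,\Omega|J|/2\}$ with $c\le1$. The interval $J$ contains an interval with endpoint $t$ and length $\kappa/\Omega$. There the degree-$d$ Taylor polynomial at $t$ has supremum at least $c_d\kappa^d[f]_\Omega(t)$, by equivalence of norms on polynomials. By (a) and (b), the remainder is at most $C\kappa^{d+1}[f]_\Omega(t)$. A sufficiently small $c$ gives (c). ∎

**Lemma C.2 (Large rates live at the ends).** There is $K\ge1$ with the following property. Let $f\in\mathcal S(B)$ and $0<\epsilon\le\frac12$. Suppose that $|f|\le A$ on $[-1,-1+\epsilon]\cup[1-\epsilon,1]$. For every $\Omega_0\ge KB$, one can write $f=f_0+f_1$, where $f_0\in\mathcal S(B)$ has rates in $[-\Omega_0,\Omega_0]$ and
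$$|f_1(t)|\le\epsilon^{-C}A\,e^{-\Omega_0(1-|t|)/2}\qquad(|t|\le1).\tag{9}$$
Moreover,
$$\sup_{[-1,1]}|f|\le\epsilon^{-C}e^{CB}A.\tag{10}$$

*Proof.* Suppose that $\Omega=\max_i|\xi_i|>\Omega_0$. After a reflection and relabeling, $\xi_1=\Omega$. Put $\lambda_i=\Omega-\xi_i$. Let $\eta\in(0,1)$ be a small constant, and set $K=\eta^{-M-1}$.

One of the $M$ intervals $(\eta^{k+1}\Omega,\eta^k\Omega]$, $1\le k\le M$, contains no $\lambda_i$. Its left endpoint $\omega$ satisfies $B\le\Omega/K\le\omega\le\eta\Omega$. Let $\tilde f=e^{-\Omega(t-1)}f$, and let $g$ be the sum of its terms with $\lambda_i\le\omega$. Every other term has $\lambda_i>\omega/\eta$.

The operator
$$\mathcal T_i=1+\lambda_i^{-1}(\partial_t+2b_it)$$
sends $p(t)e^{-\lambda_it-b_it^2}$ to $\lambda_i^{-1}p'(t)e^{-\lambda_it-b_it^2}$. On any other term, it raises the polynomial degree by at most one. We can therefore annihilate the terms of $\tilde f-g$ one after another, using a composition $\mathcal T$ of at most $3\cdot2^M$ such operators, all with $\lambda_i>\omega/\eta$. Then $\mathcal Tg=\mathcal T\tilde f$.

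In the variable $u=\omega(t-1)$,
$$\mathcal T_i=1+\frac\omega{\lambda_i}\left(\partial_u+\frac{2b_i}\omega+\frac{2b_i}{\omega^2}u\right).$$
Here $\omega/\lambda_i\le\eta$ and $b_i\le\omega$. Lemma C.1(a), applied to $g$, gives $[\mathcal Tg-g]_\omega(1)\le C\eta\,[g]_\omega(1)$, with $C$ independent of $\eta$. For small $\eta$, it follows that
$$[g]_\omega(1)\le2[\mathcal T\tilde f]_\omega(1)\le C[f]_\Omega(1)\le C\epsilon^{-d}A .$$
The middle step uses Leibniz' rule, Lemma C.1(a) for $f$, and $\Omega/\omega\le K$. The last step is Lemma C.1(c).

Choose $\eta$ also so small that the constant in Lemma C.1(b) satisfies $C\eta\le\frac12$. Then
$$|e^{\Omega(t-1)}g(t)|\le C\epsilon^{-d}A\,e^{-\Omega(1-t)/2}\qquad(|t|\le1).$$
The function on the left is a nonempty subsum of $f$. Move it into $f_1$. What remains has fewer terms and is bounded by $C\epsilon^{-d}A$ on the two end intervals. After at most $M$ repetitions, all remaining rates lie in $[-\Omega_0,\Omega_0]$. This proves (9), since $\epsilon\le\frac12$ allows constants to be absorbed into $\epsilon^{-C}$.

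For (10), take $\Omega_0=KB$. Then $|f_0|\le\epsilon^{-C}A$ on $[1-\epsilon,1]$. Parts (c) and (b) of Lemma C.1 extend this bound to $[-1,1]$ with a further factor $\epsilon^{-C}e^{CB}$. ∎

**Lemma C.3 (Grid lemma).** There is $N=N(M,D)$ with the following property. Let $F$ have the form (4), and divide a box into a regular grid of $N^D$ closed cells. If $|F|\le A$ at some point of every cell, then $|F|\le A$ on an entire cell.

*Proof.* The real exponential field is o-minimal [14], and the members of a definable family in an o-minimal structure have a bounded number of connected components [15, Chapter 3]. Hence $S=\{|F|\le A\}$ and its complement each meet any affine subspace in at most $Z=Z(M,D)$ components.

Call a closed grid face *mixed* if it meets both sets. If the conclusion fails, every cell is mixed and contains a minimal mixed face, necessarily of positive dimension.

A mixed edge contains a relative boundary point of $S$ on its line. A line has at most $2Z$ such points, so it carries at most $4Z$ mixed edges. Now take a minimal mixed face of dimension at least two. Its facets are unmixed and are linked through their intersections, so its boundary lies in one of the two sets. The other set, intersected with the affine hull of the face, then has a whole component in the relative interior of the face. Thus every grid flat is the affine hull of at most $4Z$ minimal mixed faces.

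There are at most $2^D(N+1)^{D-1}$ grid flats of positive dimension, and a face belongs to at most $2^D$ cells. It follows that $N^D\le4^{D+1}Z(N+1)^{D-1}$, which fails for large $N$. ∎

## Appendix D. Proof of the Cell Inequality

Put $B=R/h=R^2/\sigma^2$. For opposed, enclosed and exposed branches, $B$ equals $1$, $\log(1/\sigma)$ and $\sigma^{-2}$, respectively. In all cases $h\le R\le1$. The restriction of $F$ to a segment of length $O(R)$, parametrized by $[-1,1]$, belongs to $\mathcal S(CB)$.

Let $A=\max_i\min_{X_i}|F|$, and take $N$ from Lemma C.3. The inner box and each outer box then contain a *good cell*, on which $|F|\le A$. Let $y_1,y_2,\dots$ be the centers of good cells, one from each outer box.

### D.1 The outer cells surround a tube

We claim that, for a constant $c_1\in(0,\frac12]$ depending only on the rays, the convex hull of the $y_i$ contains
$$Y=[-c_1R,c_1R]\,v_j+\{y:|y|\le\tfrac\delta2R^{2+\alpha}\}.$$
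It suffices to compare support functions in an arbitrary direction $\zeta$.

If $j$ is exposed, take $c_1=\frac12$, so that $Y$ lies in the unit ball. On the outer cube whose signs agree with those of $\zeta$, we have $\langle\zeta,y\rangle\ge|\zeta|$, as required.

Otherwise, the relation $\sum_{l\in I}\beta_lv_l=0$ provides $l\in I$ with $\langle\zeta,v_l\rangle\ge2c_1|\langle\zeta,v_j\rangle|$, for a suitable $c_1$. Let $\zeta'$ be the projection of $\zeta$ onto $v_l^\perp$, and choose the corner cube whose signs agree with those of $\zeta'$. Every $y$ in the corresponding outer box satisfies
$$\langle\zeta,y\rangle\ge R\langle\zeta,v_l\rangle+\tfrac\delta2R^{2+\alpha}|\zeta'|\ge c_1R|\langle\zeta,v_j\rangle|+\tfrac\delta2R^{2+\alpha}|\zeta| .$$
The last expression is the support function of $Y$. This proves the claim.

### D.2 A crude bound on the tube

There are a symmetric convex body $E$ and a number $\epsilon\in[e^{-CB},\frac12]$ such that each $y_i+E$ lies in its good cell and $\epsilon(y_i-y_{i'})\in E$ for all $i,i'$.

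- For an opposed or exposed branch, all outer cells are translates of one centered box $E$. A constant $\epsilon=c/N$ works.
- For an enclosed branch, take the ball of radius $\delta R^{2+\alpha}/(4N)$ and $\epsilon=\sigma^3=e^{-3B}$. This works for small $\sigma$ because $R^{1+\alpha}\ge\sigma^2$.

Let $H_k=\operatorname{conv}(y_1,\dots,y_k)$. Suppose that $|F|\le A_k$ on $H_k+2^{1-k}E$, with $A_k\ge A$. This holds for $k=1$ with $A_1=A$.

Take $y\in H_k$ and $z\in2^{-k}E$, and parametrize the segment from $y+z$ to $y_{k+1}+z$ by $[-1,1]$. Its two end intervals of parameter length $2^{-k}\epsilon$ lie in $H_k+2^{1-k}E$ and $y_{k+1}+E$. By (10), $|F|\le e^{CB}A_k$ on the whole segment. These segments cover $H_{k+1}+2^{-k}E$, so the induction continues. The number of outer boxes is bounded, and therefore
$$\sup_Y|F|\le e^{C_1B}A\tag{11}$$
for a constant $C_1$.

### D.3 The inner box removes the exponential loss

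Set $c_0=c_1/(9\sqrt D)$. Fix $y\in X_0$, let $y'$ be the center of a good inner cell, and define
$$f(t)=F\big(y+4Bt(y'-y)\big),\qquad|t|\le1 .$$
Along this segment, the $v_j$-coordinate has absolute value at most $9B\ell\le c_1R$. The normal component has norm at most $9\sqrt D\,B\delta\ell^{2+\alpha}\le\frac\delta2R^{2+\alpha}$. The segment thus lies in $Y$, which lies in the ball of radius $R$. Hence $f\in\mathcal S(B)$, and (11) bounds $f$ on $[-1,1]$.

Apply Lemma C.2 with $\epsilon=\frac12$, with $\Omega_0=\max\{K,4C_1\}B$, and with $e^{C_1B}A$ in place of $A$. For $|t|\le\frac12$,
$$|f_1(t)|\le Ce^{C_1B-\Omega_0/4}A\le CA .$$

The interval $J=\{t:|4Bt-1|\le1/(4N)\}$ is mapped into the good inner cell. It has length $1/(8NB)$ and lies in $[0,1/(2B)]$. Therefore $|f_0|\le CA$ on $J$. Since $\Omega_0\asymp B$, parts (c) and (b) of Lemma C.1 give $|f_0(0)|\le CA$. Thus $|F(y)|=|f(0)|\le CA$, which proves Theorem 5.1. ∎

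## Appendix E. Junctions with Identical Answers

### E.1 The base junction

We describe a branch as $w_l(\Gamma_l)_\#dt$ on $[0,r_0]$, where $\Gamma_l(0)=0$, $\Gamma_l'(0)=v_l$ and $\Gamma_l(r_0)=r_0v_l$. Put $\mathbf t=\Gamma_l'/|\Gamma_l'|$. Passing to arc length gives
$$\rho_l=\frac{w_l}{|\Gamma_l'|},\qquad\frac{\rho_l'}{w_l}=-\frac{\langle\Gamma_l'',\mathbf t\rangle}{|\Gamma_l'|^3},\qquad\gamma_l''=\frac{\Gamma_l''-\langle\Gamma_l'',\mathbf t\rangle\mathbf t}{|\Gamma_l'|^2}.$$
In particular, $q_l=\Gamma_l''(0)$. The branch satisfies Assumption 2.1 whenever $\Gamma_l(t)-tv_l$ is sufficiently small in $C^{2,\alpha}$. For any fixed smooth compactly supported $\psi$, the functions $r^{2+\alpha}\psi(t/r)$, $0<r\le1$, are bounded in $C^{2,\alpha}$.

Consider the $N$-grids on $[1,2]\times U_l$ and on $[1,2]\times U$ for all corner cubes $U$. Choose $\psi_l\in C_c^\infty((1,2);v_l^\perp)$ whose graph meets the interior of every one of their cells. Such a function is obtained by interpolating finitely many points with distinct first coordinates. It does not depend on $\sigma$ or $\delta$. With $I=\emptyset$ in the exposed case, set
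$$\Gamma_l(t)=tv_l+\mathbf 1_{l\in I}\,\delta R^{2+\alpha}\psi_l(t/R)+\mathbf 1_{l=j}\,\delta\ell^{2+\alpha}\psi_j(t/\ell).$$
The two perturbations have disjoint supports because $2\ell<R$. Fix $\delta$ so small that the derivative and Hölder bounds of Assumption 2.1 hold with $L/2$.

In the exposed case, let $\mu_{\rm far}$ consist of equal atoms at the centers of the outer cells, with total mass $L/2$. Otherwise let $\mu_{\rm far}=0$. This defines $\mu_0$.

Each cell $X_i$ is now assigned either an atom or a branch that passes through it at scale $r_i\in\{\ell,R\}$. In the second case, fix a smooth bump $\chi_i\ge0$ with integral one. We require its compact support to lie where the graph of the relevant $\psi_l$ is interior to the rescaled cell. Finally, fix a smooth $\chi_0$ supported in $[0,1)$ with $\chi_0(u)=u^2/2$ near $0$.

### E.2 Proof of Theorem 5.2(a)

For $\theta\in[-\theta_*,\theta_*]^{m+1}$, form $\mu^\theta$ from $\mu_0$ as follows.

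- Add $\theta_0\ell^{2+\alpha}\chi_0(t/\ell)\,n$ to $\Gamma_j$.
- If $X_i$ is assigned a branch, add $\theta_ir_i^{2+\alpha}\chi_i(t/r_i)\,n$ to that branch.
- If $X_i$ is assigned an atom, move the atom by $\theta_in$.

Choose $\theta_*>0$ sufficiently small, independently of $\sigma$ and $n$. Then $\mu^\theta\in\mathcal C$, each atom or piece of curve assigned to $X_i$ stays in $X_i$, and the piece $0\le t\le\ell$ of branch $j$ stays in $X_0$. Moreover,
$$q_j(\mu^\theta)=\theta_0\ell^\alpha n .$$

Given $M$ queries $(x,\tau)$, let $V$ be the span of the functions $p(y)e^{-|y-x|^2/2\tau^2}$ with $p$ affine. For $f\in V$, put $\Phi_f(\theta)=\int f\,d\mu^\theta$. The derivative $F=\langle n,\nabla f\rangle$ has the form (4). The mean value theorem for integrals gives
$$|\partial_i\Phi_f(\theta)|\ge c\,\ell^{3+\alpha}\min_{X_i}|F|\quad(i\ge1),\qquad|\partial_0\Phi_f(\theta)|\le C\ell^{3+\alpha}\sup_{X_0}|F| .$$
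By Theorem 5.1, there is a constant $C_2$ such that, throughout the parameter cube,
$$|\partial_0\Phi_f(\theta)|\le C_2\max_{i\ge1}|\partial_i\Phi_f(\theta)|\qquad\text{for all }f\in V.\tag{12}$$

Thus $(\partial_i\Phi_f)_{i\ge1}\mapsto\partial_0\Phi_f$ is a well-defined functional of norm at most $C_2$ on a subspace of $(\mathbb R^m,\|\cdot\|_\infty)$. The Hahn–Banach theorem gives a vector $\omega(\theta)$ with
$$\omega_0=1,\qquad\sum_{i\ge1}|\omega_i|\le C_2,\qquad\langle\nabla\Phi_f(\theta),\omega(\theta)\rangle=0\quad\text{for all }f\in V.\tag{13}$$

Put $t_*=\theta_*/(1+C_2)$. Starting from $0$, take $k$ steps $\theta\mapsto\theta+(t_*/k)\,\omega(\theta)$. The path stays in the cube and ends with $\theta_0=t_*$. For fixed $\sigma$ and $f$, the function $\Phi_f$ is $C^2$ on the cube, so each step changes it by $O_{f,\sigma}(k^{-2})$. No continuity of $\omega$ is needed. As $k\to\infty$, a limit point $\theta$ of the endpoints satisfies $\theta_0=t_*$ and $\Phi_f(\theta)=\Phi_f(0)$ for every $f\in V$.

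By (1), $\mu_1=\mu^\theta$ gives the same answers as $\mu_0$. Their jets differ by $t_*c_0^\alpha h^\alpha n$.

For an adaptive algorithm, apply this construction to the queries that it makes on $\mu_0$. By induction on the queries, it has the same transcript on $\mu_1$. Its output therefore has error at least $\frac12t_*c_0^\alpha h^\alpha$ on one of the two junctions. ∎

### E.3 Proof of Theorem 5.2(b)

Keep the curves and atom locations of $\mu_0$ fixed, and perturb only the masses.

- Add $\theta_0\ell^{1+\alpha}\chi_0'(t/\ell)\,dt$ to the parameter measure $dt$ on branch $j$.
- If $X_i$ is assigned a branch, add $\theta_ir_i^{1+\alpha}\chi_i(t/r_i)\,dt$ to its parameter measure.
- If $X_i$ is assigned an atom, multiply its mass by $1+\theta_i$.

These measures lie in $\mathcal C$ for $|\theta|\le\theta_*$, after decreasing $\theta_*$ if necessary. They are affine in $\theta$, and $a_j=\theta_0\ell^\alpha$. Theorem 5.1, now applied to $F=f$, gives (12) again, with $\ell^{2+\alpha}$ replacing $\ell^{3+\alpha}$ in the two preceding estimates. Hence every list of $M$ queries has a vector $\omega$ as in (13), and here $\omega$ does not depend on $\theta$.

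Draw $\theta$ uniformly from the Euclidean ball of radius $\theta_*$, and condition on the algorithm's random seed. At each query, reveal both integrals in (1). This can only help the algorithm. The revealed values are affine functions of $\theta$, and the earlier answers determine which functions they are. By induction, the conditional law of $\theta$ given the transcript is uniform on the intersection of the ball with an affine subspace. This intersection is a ball whose direction space contains $\omega$.

Its radius is at least $\theta_*/2$ whenever $|\theta|\le\theta_*/2$. Transcripts for which the radius is at least $\theta_*/2$ therefore have probability at least $2^{-m-1}$. On the direction space, the coordinate $\theta_0$ has norm at least $1/|\omega|\ge1/(1+C_2)$.

Given such a transcript, $\theta_0$ is thus distributed as a translate of $\varrho W$, where $\varrho\ge c$ and $W$ is one coordinate of a uniform point in a unit ball of dimension between $1$ and $m+1$. Its expected distance from any fixed number is at least a positive constant. Averaging over transcripts and seeds gives $\mathbb E|\hat a_j-a_j|\ge c\,\ell^\alpha$. The supremum over $\mathcal C$ is at least this average. ∎
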